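# Sharp Step Size Bounds for LMS-like Principal Component Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient descent on the Givens angles of an orthogonal transform is analyzed for an exactly known symmetric $N\times N$ matrix with eigenvalue range $\Delta>0$. For step sizes below $[2(N-1)\Delta^2]^{-1}$, descent on the off-diagonal energy is monotone and converges to a stationary point from every initial condition. It converges to a diagonalizing transform when started near diagonalizing angles. The constant is best possible for every spectrum with distinct eigenvalues; in particular, the local bound $[2\Delta^2]^{-1}$ of Goyal and Vetterli is incorrect for $N\ge3$. For positive definite matrices, a corresponding sharp bound is proven for the coding distortion. When the eigenvalues are distinct, some solution has a local time constant polynomial in $N$ and the pseudo-eigenvalue spread.

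Uniformly random eigenvectors are also considered. If the eigenvalues are distinct and have standard deviation comparable to $\Delta$, then with high probability the critical step size has order $1/(\Delta^2\ln N)$. Below this order the Karhunen-Loève transform is locally stable. Above it, almost no initial condition leads to any diagonalizing transform.

## I. Introduction

The usual step size bound for adaptive Wiener filtering comes from the curvature of a quadratic performance surface, and this curvature is the same at every point. Goyal and Vetterli [1] carried the LMS approach over to transform coding by descending on the angles in a product of Givens rotations. Their performance surfaces are not quadratic, so a step size that is safe at one point need not be safe at another. This paper determines how far the curvature can vary.

The main theorem of [1] asserts local convergence to any diagonalizing parameter vector when the step size is below $[2\Delta^2]^{-1}$, where $\Delta$ is the largest difference of two eigenvalues. A nonlocal result is obtained there only for $N=2$. The local proof changes coordinates so that the solution is at the origin. For $N\ge3$ this change does not preserve the Euclidean metric on the angles, and hence does not preserve the algorithm. We show that the correct bound is smaller by exactly the factor $N-1$. We then strengthen the theorem in two ways: the corrected bound gives monotone convergence to a stationary point from *every* initial condition, and for random eigenvectors the factor needed for local stability drops to order $\ln N$.

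Delmas [2] analyzed a different Givens-parameterized algorithm, based on Rayleigh quotients, through its associated differential equation. For distinct eigenvalues, Li and Feng [3] proved almost global convergence of a Cayley iteration that minimizes the off-diagonal energy directly on the orthogonal group. Such results do not transfer to the angles, because a parameterization with singular points can change the stationary points [4]. The convergence theorem of [5] for parameterized circuits assumes that there are no singular points. Smoothness bounds for general circuits [6] depend on the number of parameters, which here is of order $N^2$. We know of no earlier determination of the sharp constant or of the logarithmic law.

## II. Problem Definition, Strategy, and Outline

Let $N\ge2$, and let $X$ be a real symmetric $N\times N$ matrix with $\Delta=\lambda_{\max}-\lambda_{\min}>0$. Write $a\wedge b=ab^T-ba^T$ and $E_{ij}=e_i\wedge e_j$. The $K=N(N-1)/2$ pairs $i<j$ are listed lexicographically, and a pair is used interchangeably with its position $k$ in the list. For $\Theta\in\mathbb R^K$, let

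$$G_k=\exp(\theta_kE_k),\qquad T_\Theta=G_1G_2\cdots G_K,\qquad Y=T_\Theta XT_\Theta^T .$$

The cost functions and the iteration of [1] are

$$J_1=\sum_{i\ne j}Y_{ij}^2,\qquad J_2=\prod_iY_{ii},\qquad \Theta_{n+1}=\Theta_n-\alpha\nabla J(\Theta_n).\tag{1}$$

We call $\Theta$ *diagonalizing* if $Y$ is diagonal. As in the theorems of [1], $X$ is fixed and known.

The operator, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$. Skew-symmetric matrices carry the inner product $\langle A,B\rangle=\frac12\operatorname{tr}A^TB$, with norm $|A|$, so the $E_k$ are an orthonormal basis. We identify $\mathbb R^j$ with the span of $e_1,\dots,e_j$.

The strategy is to study the unit vectors

$$v_k=\frac{\partial T_\Theta}{\partial\theta_k}T_\Theta^T=(G_1\cdots G_{k-1})E_k(G_1\cdots G_{k-1})^T$$

and their Gram matrix $M(\Theta)$. Primes denote derivatives at $t=0$ along a line $\Theta+tu$. Thus

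$$T'=\Omega T,\qquad \Omega=\sum_ku_kv_k,\qquad |\Omega|^2=u^TMu.$$

At the origin $M=I$, which is the case computed in [1].

Section III bounds the first two derivatives of the parameterization. Section IV derives the results for an arbitrary source, and Section V treats random eigenvectors. Two probabilistic estimates are left for the appendices.

## III. Curvature of the Performance Surfaces

### A. Derivatives of the Parameterization

Let $x_{i,j}$ and $f_{i,j}$ be columns $i$ and $j$ of the partial product that ends with $G_{ij}$. Put $f_{0,j}=e_j$ and $x_{i,i}=f_{i-1,i}$. With $c=\cos\theta_{ij}$ and $s=\sin\theta_{ij}$,

$$x_{i,j}=c\,x_{i,j-1}-s\,f_{i-1,j},\qquad f_{i,j}=s\,x_{i,j-1}+c\,f_{i-1,j},\qquad v_{ij}=x_{i,j-1}\wedge f_{i-1,j}.\tag{2}$$

Call an orthogonal matrix *nondegenerate* if its leading principal minors are nonzero. For such a matrix and $0\le i\le j$, let $Q_{i,j}$ be the orthogonal projector onto the vectors of $\mathbb R^j$ orthogonal to its first $i$ columns. This projector has rank $j-i$.

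*Lemma 1:* If $T_\Theta$ is nondegenerate, then for $1\le i\le j\le N$,

$$x_{i,j}x_{i,j}^T=Q_{i-1,j}-Q_{i,j},\qquad f_{i-1,j}f_{i-1,j}^T=Q_{i-1,j}-Q_{i-1,j-1}.\tag{3}$$

*Proof:* Induction in (2) gives $x_{i,j},f_{i,j}\in\mathbb R^j$. The columns of the partial product ending with $G_{iN}$ are the first $i$ columns of $T_\Theta$, followed by $f_{i,i+1},\dots,f_{i,N}$. Hence $f_{i,i+1},\dots,f_{i,j}$ is an orthonormal basis for the range of $Q_{i,j}$, which gives the second formula. By (2), adjoining $x_{i,j}$ gives an orthonormal basis for the span of $f_{i-1,i},\dots,f_{i-1,j}$. This gives the first. ■

We use (3) and the last formula of (2) to define the $v_{ij}$, up to sign, for any nondegenerate orthogonal matrix. The spectrum of their Gram matrix does not depend on the signs of the rows or columns of that matrix.

*Lemma 2:* For all $\Theta$ and $u$,

$$|\Omega|^2\le(N-1)|u|^2,\qquad \|T''\|_1\le2(N-1)|u|^2 .$$

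*Proof:* Two rotations that share an index occur in the same relative order whether the pairs are sorted lexicographically or by $i+j$. All other rotations commute. Thus $T_\Theta$ is the ordered product of the *layers* $i+j=3,\dots,2N-1$, and the rotations within a layer commute.

If $P$ is the product through layer $s$, then $v_k=PE_kP^T$ for every $k$ in layers $s$ and $s+1$. The $v_k$ in two adjacent layers are therefore orthonormal.

Let $Z_m$ and $W_m$ be the sums of $u_kv_k$ over layers $2m+1$ and $2m+2$, respectively, with $W_0=W_{N-1}=0$. Then

$$T_{\Theta+tu}T_\Theta^T=e^{tZ_1}e^{tW_1}e^{tZ_2}\cdots e^{tW_{N-2}}e^{tZ_{N-1}}.$$

Pair the layers in both possible ways, setting $L_m=W_{m-1}+Z_m$ and $R_m=Z_m+W_m$ for $1\le m\le N-1$. Orthonormality gives $\sum|L_m|^2=\sum|R_m|^2=|u|^2$. Hence both $\sum|L_m|$ and $\sum|R_m|$ are at most $\sqrt{N-1}\,|u|$. Since $\Omega=\sum L_m$, the first bound follows.

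The second bound rests on the identity

$$T''T^T=\sum_{l\le m}L_lR_m+\sum_{l<m}R_lL_m.\tag{4}$$

To verify it, expand both sides. Each contains $Z_a^2$ and $W_a^2$ once. Each contains $Z_aZ_b$, $W_aW_b$, and $W_aZ_b$ twice for $a<b$, and $Z_aW_b$ twice for $a\le b$. There are no other terms.

Every pair $(L_l,R_m)$ occurs exactly once in (4), in one order or the other. Since $\|AB\|_1\le\|A\|_F\|B\|_F=2|A||B|$,

$$\|T''\|_1\le2\Big(\sum_l|L_l|\Big)\Big(\sum_m|R_m|\Big)\le2(N-1)|u|^2.\qquad■$$

### B. Hessians

Both costs can be handled through $F=\sum_i\psi(Y_{ii})$, where $\psi$ is smooth and concave on $[\lambda_{\min},\lambda_{\max}]$. We write $\dot\psi$ for its derivative. The choice $\psi(y)=-y^2$ gives $J_1-\|X\|_F^2$. For positive definite $X$, the choice $\psi(y)=\ln y$ gives $\ln J_2$.

*Lemma 3:* At every $\Theta$,

$$F''\le2(N-1)\Delta\,[\dot\psi(\lambda_{\min})-\dot\psi(\lambda_{\max})]\,|u|^2.\tag{5}$$

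If $Y=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, then

$$F''=2\sum_{a<b}(\lambda_b-\lambda_a)[\dot\psi(\lambda_a)-\dot\psi(\lambda_b)]\,\Omega_{ab}^2.\tag{6}$$

*Proof:* Subtracting a multiple of $I$ from $X$ leaves $Y''$ unchanged, so in bounding $Y''$ we may assume $\|X\|=\Delta/2$. Lemma 2 gives

$$\|Y''\|_1\le\tfrac{\Delta}{2}\big(2\|T''\|_1+2\|T'\|_F^2\big)\le4(N-1)\Delta|u|^2.$$

By concavity, $F''\le\sum_i\dot\psi(Y_{ii})Y''_{ii}$. Since $\operatorname{tr}Y''=0$, we may subtract the midpoint of the range of $\dot\psi$ from each coefficient. The coefficients then have modulus at most $\frac12[\dot\psi(\lambda_{\min})-\dot\psi(\lambda_{\max})]$, and (5) follows.

For (6), use $Y'=[\Omega,Y]$ and $Y''=[\Omega',Y]+[\Omega,[\Omega,Y]]$. When $Y$ is diagonal, these give $Y'_{aa}=0$ and $Y''_{aa}=2\sum_b(\lambda_b-\lambda_a)\Omega_{ab}^2$. ■

Let $\delta=\min_{a\ne b}|\lambda_a-\lambda_b|$. At a diagonalizing vector, (6) gives

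$$J_1''=4\sum_{a<b}(\lambda_a-\lambda_b)^2\Omega_{ab}^2,\qquad 4\delta^2M\preceq\nabla^2J_1\preceq4\Delta^2M.\tag{7}$$

## IV. Descent for an Arbitrary Source

### A. Minimization of $J_1$

*Theorem 1:* Apply (1) to $J_1$ with

$$0<\alpha<\big[2(N-1)\Delta^2\big]^{-1}.$$

(a) For every $\Theta_0$, the iterates converge to a stationary point, and

$$J_1(\Theta_{n+1})\le J_1(\Theta_n)-\alpha\big[1-2\alpha(N-1)\Delta^2\big]\,|\nabla J_1(\Theta_n)|^2 .$$

(b) Let $\Theta_\star$ be diagonalizing and let $\mathcal U$ be a neighborhood of it. For $\Theta_0$ close enough to $\Theta_\star$, the iterates stay in $\mathcal U$ and converge to a diagonalizing vector. If the eigenvalues of $X$ are distinct and $M(\Theta_\star)$ is nonsingular, they converge exponentially to $\Theta_\star$ itself.

*Proof:* By (5), $\nabla^2J_1\preceq4(N-1)\Delta^2I$ everywhere. Taylor's theorem gives the inequality in (a). With $F=J_1$, it has the form

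$$F(\Theta_n)-F(\Theta_{n+1})\ge\varepsilon\,|\nabla F(\Theta_n)|\,|\Theta_{n+1}-\Theta_n|,\qquad\varepsilon>0.\tag{8}$$

We now use the standard argument of [7]. Let $\bar\Theta$ be a point for which $d_n=F(\Theta_n)-F(\bar\Theta)\ge0$ for all $n$. Since $F$ is analytic, the Łojasiewicz inequality gives a closed ball $B$ about $\bar\Theta$, as small as desired, on which

$$|F-F(\bar\Theta)|^\beta\le C|\nabla F|\quad\text{for some }\beta\in(0,1).\tag{9}$$

If $\Theta_n\in B$, then (8), (9), and the concavity of $d^{1-\beta}$ give

$$|\Theta_{n+1}-\Theta_n|\le\frac{C}{\varepsilon(1-\beta)}\big(d_n^{1-\beta}-d_{n+1}^{1-\beta}\big).$$

(If $d_n=0$, the step vanishes by (8).) These bounds telescope. An orbit that comes close enough to $\bar\Theta$ therefore stays in $B$ and has finite length. Its limit is a fixed point of (1), and so is stationary.

For (a), take $\bar\Theta$ to be an accumulation point modulo $2\pi$ and use periodicity. For (b), take $\bar\Theta=\Theta_\star$. By (9), the limit is then a global minimizer. Under the additional hypotheses, (7) shows that $I-\alpha\nabla^2J_1(\Theta_\star)$ has norm less than one, so the iteration is a contraction near $\Theta_\star$. ■

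To prove sharpness we use a version of the stable manifold argument familiar from [8].

*Lemma 4:* Let $J$ be analytic and $2\pi$-periodic in each variable. Suppose $\Theta_\star$ is stationary and $\nabla^2J(\Theta_\star)$ has an eigenvalue greater than $2/\alpha$. Then the initial conditions from which (1) converges to $\Theta_\star$ form a Lebesgue null set.

*Proof:* Let $g(\Theta)=\Theta-\alpha\nabla J(\Theta)$. Let $\mathcal E\neq\{0\}$ be spanned by the eigenvectors of the symmetric matrix $Dg(\Theta_\star)$ whose eigenvalues have modulus greater than one. Choose $\varepsilon>0$ so that these moduli are at least $1+3\varepsilon$. Take a closed ball about $\Theta_\star$ on which $\|Dg-Dg(\Theta_\star)\|\le\varepsilon$, and let $A$ be the closed set of points whose orbits stay in this ball.

Suppose the difference of two such orbits has components of lengths $p>0$ in $\mathcal E$ and $q\le p$ in $\mathcal E^\perp$. One step later, the first length is at least $[1+(3-\sqrt2)\varepsilon]p$ and the second is at most $(1+\sqrt2\varepsilon)p$. Thus $q\le p$ persists and $p$ grows without bound, which is impossible. Hence $A$ meets each translate of $\mathcal E$ at most once, and it is null by Fubini's theorem.

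The analytic function $\det Dg$ is at least one at a maximizer of $J$. So $g$ is a local diffeomorphism outside a closed null set, and preimages of null sets are null. The set in the lemma is contained in $\bigcup_ng^{-n}(A)$. ■

*Theorem 2:* Fix $N$ distinct eigenvalues and any $\alpha>[2(N-1)\Delta^2]^{-1}$. Among the symmetric matrices with this spectrum, there is a nonempty open set whose members have a diagonalizing $\Theta_\star\in(-\pi/2,\pi/2)^K$, with $M(\Theta_\star)$ nonsingular, that attracts only a null set of initial conditions.

*Proof:* Arrange the eigenvalues in a diagonal matrix $\Lambda$ with the two extreme ones first. Any $\Theta$ is diagonalizing for $X=T_\Theta^T\Lambda T_\Theta$, and the Hessian given by (7) is continuous in $\Theta$.

Take $\theta_{i,i+2}=\pi/2$ for all $i$ and set the other angles to zero. By (2), $f_{i,i+2}=x_{i,i+1}$, so

$$v_{i+1,i+2}=f_{i,i+1}\wedge x_{i,i+1}=-v_{i,i+1}.$$

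All $N-1$ vectors $v_{i,i+1}$ thus equal $\pm E_{12}$. A suitable unit vector $u$ gives $\Omega=\sqrt{N-1}\,E_{12}$, and then $J_1''=4(N-1)\Delta^2>2/\alpha$.

The strict inequality persists nearby. Since $\det M$ is analytic and equals one at the origin, the inequality holds on a nonempty open subset of $(-\pi/2,\pi/2)^K$ where $M$ is nonsingular. There $\Theta\mapsto T_\Theta$ is a local diffeomorphism, so the corresponding matrices $X$ form a relatively open set. Apply Lemma 4. ■

For a small example, take $\Theta_\star=(0,\pi/4,0)$ and

$$X=\begin{bmatrix}5/2&0&1/2\\0&1&0\\1/2&0&5/2\end{bmatrix},\qquad Y=\operatorname{diag}(3,1,2).$$

Here $v_{12}=E_{12}$, $v_{13}=E_{13}$, and $v_{23}=(E_{23}-E_{12})/\sqrt2$. By (7), the Hessian has eigenvalues $4$ and $13\pm\sqrt{137}$. Thus $\Theta_\star$ is unstable at $\alpha=1/10$, although [1, Theorem 1] admits every $\alpha<1/8$.

### B. Minimization of $J_2$

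*Theorem 3:* Let $X$ be positive definite, put $\kappa=\Delta^2/(\lambda_{\min}\lambda_{\max})$, and apply (1) to $J_2$.

(a) If $0<\alpha<[(N-1)\kappa J_2(\Theta_0)]^{-1}$, then $J_2(\Theta_n)$ is nonincreasing and $\Theta_n$ converges to a stationary point.

(b) If $0<\alpha<[(N-1)\kappa\det X]^{-1}$, the conclusions of Theorem 1(b) hold.

(c) For distinct positive eigenvalues and $\alpha>[(N-1)\kappa\det X]^{-1}$, the conclusion of Theorem 2 holds.

*Proof:* The iteration is a descent on $F=\ln J_2$ with step sizes $\alpha_n=\alpha J_2(\Theta_n)$. By (5), $\nabla^2F\preceq2(N-1)\kappa I$, so

$$F(\Theta_{n+1})\le F(\Theta_n)-\alpha_n[1-\alpha_n(N-1)\kappa]\,|\nabla F(\Theta_n)|^2.$$

In (a), induction gives $\alpha_n\le\alpha_0$. Hence (8) holds and the proof of Theorem 1 applies.

By Hadamard's inequality, $J_2\ge\det X$, with equality exactly at the diagonalizing vectors. In (b), therefore, (8) holds with a single $\varepsilon$ for all $\Theta_0$ near $\Theta_\star$. At that point $\nabla^2J_2=(\det X)\nabla^2F$, which by (6) is positive definite when the eigenvalues are distinct and $M$ is nonsingular. The proof of Theorem 1(b) now applies.

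For (c), the construction in Theorem 2 gives $J_2''=2(N-1)\kappa\det X$ by (6). The rest of that proof is unchanged. ■

### C. Rate of Convergence

In [1] the local rate is described by the pseudo-eigenvalue spread $s_1=\Delta^2/\delta^2$. By (7), it also depends on $M$, which can be singular. Reordering the eigenvectors always limits this loss to a polynomial factor. The ordering comes from nested volume sampling, an idea used by Shah and Urschel [9] for Gaussian elimination.

*Theorem 4:* If the eigenvalues of $X$ are distinct, there is a diagonalizing $\Theta_\star$ with $M(\Theta_\star)\succeq(2N^5)^{-1}I$. For descent on $J_1$ with $\alpha=[4(N-1)\Delta^2]^{-1}$ and $\Theta_0$ close enough to $\Theta_\star$,

$$|\Theta_n-\Theta_\star|\le\Big(1-\frac1{2N^6s_1}\Big)^n|\Theta_0-\Theta_\star| .$$

*Proof:* Let the rows of $V$ be orthonormal eigenvectors of $X$. For a set $I$ of $i$ row indices, let $V_I$ be the submatrix on these rows and the first $i$ columns. The numbers $(\det V_I)^2$ form the determinantal probability measure of the span of those columns.

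Determinantal measures of nested subspaces can be coupled so that the sampled sets are nested [10, Theorem 6.2, with Strassen's theorem]. Joining these couplings gives a random chain $I_1\subset\dots\subset I_N$ with the above marginals. By the Cauchy–Binet formula,

$$\mathbb E\|V_{I_i}^{-1}\|_F^2\le\sum_{|I|=i}\|\operatorname{adj}V_I\|_F^2=i(N-i+1).$$

Summing over $i$, some chain has $\mu^2:=\max_i\|V_{I_i}^{-1}\|^2\le N(N+1)(N+2)/6$. Order the rows by this chain and choose their signs to make the determinant one. Every matrix in $SO(N)$ has a Givens factorization with real angles, so the result equals some $T_{\Theta_\star}$.

Let $A$ be its leading $j\times i$ block, where $1\le i\le j$. The pseudoinverse satisfies $\|A^+\|\le\mu$, and $Q_{i,j}=I-AA^+$ on $\mathbb R^j$. The derivative of $AA^+$ is $Q_{i,j}A'A^+$ plus its transpose. These two terms are opposite off-diagonal blocks, so $\|Q_{i,j}'\|\le\mu\|A'\|\le\mu|\Omega|$. The $Q_{0,j}$ are constant. Thus (3) gives $|x_{i,j}'|\le2\mu|\Omega|$.

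Differentiating the first formula of (2) and taking the inner product with $f_{i,j}$ gives

$$u_{ij}=f_{i-1,j}^Tx_{i,j-1}'-f_{i,j}^Tx_{i,j}'.$$

Hence $|u|^2\le16K\mu^2|\Omega|^2\le2N^5|\Omega|^2$, which is the bound on $M$.

By (7) and Lemma 2, the spectrum of $I-\alpha\nabla^2J_1(\Theta_\star)$ lies in $[0,\,1-1/(2N^5(N-1)s_1)]$. The stated contraction follows by continuity. ■

## V. Descent for a Source with Random Eigenvectors

### A. The Critical Step Size

The construction in Theorem 2 aligns $N-1$ of the vectors $v_k$. Random eigenvectors produce much less alignment, but no ordering of them removes it. The two estimates needed are proven in the appendices. Let $\Pi_k$ be the projector onto $v_k$ in the space of skew-symmetric matrices, and set

$$S_m=\sum_{i<j\le m}\Pi_{ij}.$$

Then $\|S_m\|$ is the maximum of $|\Omega|^2$ over unit vectors $u$ supported on the pairs $i<j\le m$. In particular, $\|S_N\|=\|M\|$.

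*Lemma 5:* For a Haar distributed matrix in $O(N)$, $\Pr(\|S_N\|\ge16\ln N)\le1/N$.

*Lemma 6:* There are absolute constants $c,m_0>0$ such that, for a Haar distributed matrix in $O(N)$ and $m_0\le m\le N$,

$$\Pr(\|S_m\|<c\ln m)\le\exp(-c\,m^{4/3}).$$

*Theorem 5:* Let $X=V\Lambda V^T$, where $V$ is Haar distributed on $O(N)$ and $\Lambda$ is a fixed diagonal matrix with distinct entries. Let $\sigma^2=\frac1N\sum_i(\lambda_i-\bar\lambda)^2$, where $\bar\lambda$ is the mean eigenvalue. Apply (1) to $J_1$.

(a) Fix an ordering of the eigenvalues, such as the decreasing one. With probability at least $1-1/N$, every $\Theta_\star$ that diagonalizes $X$ in this order is locally exponentially stable for all

$$0<\alpha\le\frac1{32\Delta^2\ln N}.$$

(b) There is an absolute constant $C$ with the following property. Fix $\eta>0$. With probability tending to one as $N\to\infty$, uniformly over spectra with $\sigma\ge\eta\Delta$, the set of $\Theta_0$ for which $J_1(\Theta_n)\to0$ is null for every

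$$\alpha\ge\frac C{\sigma^2\ln N}.$$

*Proof:* There are finitely many orthogonal diagonalizing matrices, and each is Haar distributed. Almost surely all are nondegenerate and, by Sard's theorem, none is a critical value of $\Theta\mapsto T_\Theta$. Then $M$ is nonsingular at every diagonalizing vector, and these vectors form a finite set modulo $2\pi$.

For a fixed ordering, $\|M(\Theta_\star)\|$ does not depend on the choice of $\Theta_\star$, by Lemma 1. Part (a) follows from (7) and Lemma 5.

For (b), we first arrange for the eigenvectors to be columns. Let $\Gamma$ be the permutation matrix that reverses the coordinates, and put $\tilde\theta_{N+1-j,\,N+1-i}=\theta_{ij}$. The layer factorization in Lemma 2 gives

$$U:=T_{\tilde\Theta}=\Gamma T_\Theta^T\Gamma,\qquad \Gamma Y\Gamma=U^T\tilde XU,\qquad\tilde X=\Gamma X\Gamma .$$

This change only permutes the parameters, and $\tilde X$ has the same law as $X$. We now take $u$ and $\Omega$ relative to $\tilde\Theta$.

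At a diagonalizing vector, $(U^T\tilde XU)'=U^T[\tilde X,\Omega]U$ has zero diagonal, so $J_1''=2\|[\tilde X,\Omega]\|_F^2$. Let $m=\lfloor N^{1/3}\rfloor$, and let $u$ be supported on the pairs $i<j\le m$. Then $\Omega$ vanishes outside its leading $m\times m$ block $\Omega_0$. If $B$ is the lower left $(N-m)\times m$ block of $\tilde X$, the off-diagonal blocks of the commutator give

$$J_1''\ge4\|B\Omega_0\|_F^2.\tag{10}$$

To estimate $B$, shift $X$ so that $\bar\lambda=0$ and hence $\|X\|\le\Delta$. With a subscript $[m]$ denoting a leading block,

$$B^TB=(\tilde X^2)_{[m]}-(\tilde X_{[m]})^2 .$$

For a Haar conjugate $Z$ of a traceless symmetric matrix, the moments of a uniform unit vector give

$$\mathbb EZ_{11}^2=\frac{2\operatorname{tr}Z^2}{N(N+2)},\qquad \mathbb EZ_{12}^2=\frac{\operatorname{tr}Z^2}{(N-1)(N+2)}.$$

Hence $\mathbb E\|Z_{[m]}\|_F^2\le2m^2\|Z\|^2/N$. Apply this to $\tilde X$ and $\tilde X^2-\sigma^2I$. Since $m^2/N\to0$ and $\sigma\ge\eta\Delta$, we have $B^TB\succeq\frac12\sigma^2I$ with probability tending to one. On this event, (10) gives

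$$\lambda_{\max}(\nabla^2J_1)\ge4\sigma^2\|S_m(U)\|$$

at every diagonalizing vector.

By Lemma 1, $S_m(U)$ depends only on the first $m$ columns of $U$, and not on their signs. There are at most $N^m$ ordered choices of these eigenvectors. Since $N^m\exp(-c\,m^{4/3})\to0$, Lemma 6 gives $\|S_m(U)\|\ge c\ln m$ for all choices at once, with probability tending to one.

For a suitable $C$, Lemma 4 then applies to every diagonalizing vector. If $J_1(\Theta_n)\to0$, the iterates approach the discrete periodic set of these vectors while their steps tend to zero, so they converge to one of them. The initial conditions in question thus lie in a countable union of null sets. ■

### B. Comments and Comparisons

Equally spaced eigenvalues have $\sigma\ge\Delta/\sqrt{12}$, so the two parts of Theorem 5 match up to a constant factor. For such spectra and large enough $N$, any fixed fraction of the bound in [1] fails with high probability, for all $N!$ orderings simultaneously. We have not optimized $C$, and this statement is asymptotic.

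Part (a) can be applied to any fixed source with distinct eigenvalues by first rotating it with one Haar distributed matrix known to the encoder and decoder.

Since Theorem 1(a) holds far from the solution, it also applies to a single update with the estimate $\hat X=xx^T$, $x\neq0$. A step size below $[2(N-1)|x|^4]^{-1}$ never increases the instantaneous cost. We make no convergence claim for the resulting stochastic recursion.

## VI. Conclusions

The worst-case step size threshold for descent on $J_1$ in Givens angles is $[2(N-1)\Delta^2]^{-1}$. The same constant governs local stability and global monotone convergence, because the largest possible curvature is attained at a solution. For random eigenvectors and distinct eigenvalues with $\sigma$ comparable to $\Delta$, the threshold has order $1/(\Delta^2\ln N)$.

The global conclusion is convergence to a stationary point, which need not be diagonalizing. Also, Theorem 2 makes one solution unstable, whereas Theorem 5(b) makes all of them unstable. We do not know whether some sources force a loss of order $N$ at every solution.

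## Appendices

### I. Proof of Lemma 5

Let the angles be independent, with $\theta_{ij}$ having density proportional to $\cos^{j-i-1}\theta$ on $(-\pi/2,\pi/2)$. Then $T_\Theta$, with independent uniform column signs, is Haar distributed [11]. It therefore suffices to use these angles. They satisfy

$$\mathbb E\sin\theta_{ij}\cos\theta_{ij}=0,\qquad\mathbb E\sin^2\theta_{ij}=\frac1{j-i+1}.$$

We compare $S_N$ with a count of meetings between two tokens. The multivariate Golden–Thompson inequality [12, Corollary 3.3], followed by Jensen's inequality, states that for Hermitian $H_k$,

$$\operatorname{tr}\exp\sum_kH_k\le\int_{\mathbb R}\Big\|\prod_k e^{(1+\mathrm it)H_k/2}\Big\|_F^2\,\beta_0(t)\,dt,\tag{11}$$

where $\beta_0$ is a fixed probability density. The use of such inequalities for dependent matrix sums follows [13].

Take $H_k=\gamma\Pi_k$ with $\gamma=\ln(5/4)$, and put $z=(1+\mathrm it)\gamma/2$. Let $\pi_k$ project onto $E_k$, and let $\mathcal G_k$ be the orthogonal map $A\mapsto G_kAG_k^T$. Apart from an orthogonal factor on the right, the product in (11) is $\mathcal A_K$, where

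$$\mathcal A_k=e^{z\pi_1}\mathcal G_1\cdots e^{z\pi_k}\mathcal G_k.$$

By independence, $\rho_k=\mathbb E\mathcal A_k^*\mathcal A_k$ satisfies

$$\rho_0=I,\qquad\rho_k=\mathbb E\big[\mathcal G_k^Te^{\bar z\pi_k}\rho_{k-1}e^{z\pi_k}\mathcal G_k\big].$$

For $a\notin\{i,j\}$, the map $\mathcal G_{ij}$ rotates the plane spanned by $E_{ia}$ and $E_{ja}$ through $\pm\theta_{ij}$. It fixes the remaining basis vectors. By induction, $\rho_k$ is diagonal. Step $(i,j)$ multiplies entry $\{i,j\}$ by $5/4$, and mixes entries $\{i,a\}$ and $\{j,a\}$ with weight $1/(j-i+1)$.

Now place two tokens on distinct positions in $\{1,\dots,N\}$. In lexicographic order, independently swap the contents of positions $i$ and $j$ with probability $1/(j-i+1)$. This is a sequence of lazy transpositions in the sense of [14]. Let $\nu$ count the *meetings*, that is, the steps $(i,j)$ at which the tokens occupy $\{i,j\}$. The recursion for $\rho_k$ and (11) give

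$$\mathbb E\operatorname{tr}e^{\gamma S_N}\le\operatorname{tr}\rho_K=\sum_{\text{initial pairs}}\mathbb E(5/4)^\nu.\tag{12}$$

Call the steps $(i,i+1),\dots,(i,N)$ *round* $i$. Suppose the tokens begin this round at $a$ and $b$, with $i\le a<b$, and call $h=b-i$ the *height*. After step $(i,j)$, the item in position $i$ is uniform among those that began the round in positions $i,\dots,j$. This has three consequences.

- A meeting can occur only at step $(i,b)$, and it has probability $1/h$.
- After that step, position $i$ holds a token with probability $2/(h+1)$, and it always does after a meeting. If it holds no token, the next height is $h-1$.
- If it holds a token, the later swaps independently produce the next height $r$, for $h\le r<N-i$, with probability $(h+1)/[(r+1)(r+2)]$. With the remaining probability $(h+1)/(N-i+1)$, the token stays at $i$ and no more meetings occur. We then say that the process *stops*.

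The process stops by the end of round $N-1$.

Define the decreasing sequence $\phi(0)=1$, $\phi(h)=\phi(h-1)(h+2)/(h+\frac52)$. It satisfies

$$\frac{\phi(r-1)}{r+1}-\frac{\phi(r)}{r+2}=\frac32\,\frac{\phi(r)}{(r+1)(r+2)},$$

and therefore

$$\sum_{r\ge h}\frac{\phi(r)}{(r+1)(r+2)}=\frac23\,\frac{\phi(h-1)}{h+1}.\tag{13}$$

Give height $h$ the value $\phi(h)$, and give the stopped state the value $\phi_*=\frac23\phi(N)$. By (13), the terms with $r\ge N-i$ sum to at least $\phi_*/(N-i+1)$. So in the third case above, the expected next value is at most $\frac23\phi(h-1)$. Weighting a meeting by $5/4$, the expected value after the round is at most

$$\phi(h-1)\left[\frac{h-1}{h+1}+\frac23\Big(\frac2{h+1}+\frac1{4h}\Big)\right]=\phi(h-1)\,\frac{h+\frac12+\frac1{6h}}{h+1}\le\phi(h).$$

The last inequality holds because

$$\big(h+\tfrac12+\tfrac1{6h}\big)\big(h+\tfrac52\big)=h^2+3h+\tfrac{17}{12}+\tfrac5{12h}\le(h+1)(h+2).$$

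Iterating over the rounds gives $\phi_*\,\mathbb E(5/4)^\nu\le1$.

Finally, $[(h+2)/(h+\frac52)]^2\ge(h+1)/(h+2)$, so $\phi(N)^2\ge2/(N+2)\ge1/N$. The right side of (12) is thus at most $\frac32K\sqrt N\le N^{5/2}$. Since $16\gamma>7/2$, Markov's inequality completes the proof. ■

### II. Proof of Lemma 6

Throughout, $m$ is large and $c$ denotes a positive absolute constant that may decrease from line to line. We use two standard facts.

- If $\Phi$ is $L$-Lipschitz on $SO(j)$ in the Frobenius norm and $j\ge3$, then under Haar measure $\Pr(|\Phi-\mathbb E\Phi|>t)\le2e^{-cjt^2/L^2}$ [15, Theorem 5.17].
- If $g$ is standard Gaussian in dimension at most $d$ and $0\preceq A\preceq I$, then $\Pr(g^TAg\le\frac12\operatorname{tr}A)\le e^{-\operatorname{tr}A/16}$ and $\Pr(|g|^2\ge2d)\le e^{-cd}$ [16, Lemma 1].

Let $r=\lceil m^{2/3}\rceil$, and let $P$ project onto $\mathbb R^r$. Then

$$\sum_{i<j\le m}|Pv_{ij}P|^2=\sum_{a<b\le r}\langle E_{ab},S_mE_{ab}\rangle\le\tfrac12r^2\|S_m\|.\tag{14}$$

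For each $H=2^sr\le m/4$, with $s=0,1,\dots$, consider the box of indices $H<i\le2H$, $3H<j\le4H$. These boxes are disjoint, and there are at least $\frac13\log_2m-3$ of them. We show that each contributes at least $r^2/2400$ to (14), except with probability $e^{-crH}$.

Put $\tau_{i,j}=\operatorname{tr}PQ_{i,j}$. The range of $Q_{i,j}$ is a uniformly distributed subspace of $\mathbb R^j$, so $\mathbb E\tau_{i,j}=r(1-i/j)$ for $j\geq r$. For a fixed projector $Q$, the function $O\mapsto\|POQ\|_F^2$ is $2\sqrt r$-Lipschitz.

Call an index $i\in(H,2H]$ *regular* if

$$|\tau_{i-1,j}-\mathbb E\tau_{i-1,j}|\le r/50\quad\text{for all }3H\le j\le4H.$$

This event depends only on the first $i-1$ columns. By concentration, all these indices are regular except with probability $e^{-crH}$. For regular $i$ and $3H<j\le4H$, we have $\tau_{i-1,j-1}\ge r/3-r/50\ge r/4+1$. By (3), we also have

$$\sum_{3H<j\le4H}|Pf_{i-1,j}|^2=\tau_{i-1,4H}-\tau_{i-1,3H}\ge\frac r{12}-\frac r{25}\ge\frac r{25}.\tag{15}$$

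Condition on the first $i-1$ columns, with $i$ regular. They determine $f_{i-1,j}$ up to sign. Let $P_j$ project onto the part of $\mathbb R^r$ orthogonal to $Pf_{i-1,j}$. Then

$$|Pv_{ij}P|^2=|Pf_{i-1,j}|^2\,|P_jx_{i,j-1}|^2,\qquad\operatorname{tr}P_jQ_{i-1,j-1}\ge r/4.\tag{16}$$

By Lemma 1, $x_{i,j-1}$ is, up to sign, the normalized projection of column $i$ onto the range of $Q_{i-1,j-1}$. Up to sign, it is therefore distributed as $g/|g|$ for a standard Gaussian $g$ in that range, whose dimension is at most $3H$. The Gaussian bounds give

$$|P_jx_{i,j-1}|^2\ge\frac{r/8}{6H}=\frac r{48H},\tag{17}$$

except with conditional probability $2e^{-cr}$.

Call $i$ *bad* if it is regular and (17) fails for some $j$ in the box. This event is determined by the first $i$ columns. Given the first $i-1$, its probability is at most $2He^{-cr}$. By successive conditioning, the probability that at least $H/2$ indices are bad is at most

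$$2^H(2He^{-cr})^{H/2}.$$

Since $H\le m\le r^{3/2}$, this is at most $e^{-crH}$ after decreasing $c$.

Outside the exceptional events, (15)–(17) show that the box contributes at least

$$\frac H2\cdot\frac r{48H}\cdot\frac r{25}=\frac{r^2}{2400}.$$

Since $rH\ge m^{4/3}$, a union bound over the boxes and (14) give $\|S_m\|\ge(\frac13\log_2m-3)/1200$, except with probability $\exp(-c\,m^{4/3})$. ■
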